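\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\q}{\bm{q}}
\newcommand{\A}{\mathtt{A}}
\newcommand{\Cc}{\mathtt{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Universality of Bayesian Phylogenetic Posteriors\\ and the Limits of Variational Branch Length Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational Bayesian phylogenetic inference (VBPI) needs a family of distributions that can match the posterior over trees.
Increasingly flexible branch length models have been proposed for this purpose.
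However, it has not been known how complicated the posterior can be.
In this work, we prove that it is universal.
Under the standard priors and any reversible substitution model with positive rates, every probability density on $(0,\infty)^d$ is, up to a common scale and an arbitrarily small total variation error, the joint posterior of $d$ branch lengths on a topology with posterior probability close to one.
The alignment has polynomial size when the target has an efficiently computable Lipschitz log-density on a cube.
Under the Jukes--Cantor model, every density on the space of trees with $n$ taxa is approximated, without rescaling, by the posterior of an induced subtree.
Finally, if one-way permutations exist, there are alignments on which independent branch lengths are nearly exact for each topology, yet every polynomial-size model amortized over topologies has a diverging inference gap.
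\end{abstract}

\section{Introduction}\label{sec:intro}
Bayesian phylogenetic inference turns an alignment of molecular sequences into a posterior distribution over tree topologies and branch lengths.
This distribution has to be approximated, traditionally by Markov chain Monte Carlo.
Variational Bayesian phylogenetic inference (VBPI) instead fits a topology model together with a branch length model that is shared, or amortized, across topologies \citep{zhang19}.

The first branch length model was a diagonal lognormal distribution.
It was followed by normalizing flows \citep{zhang20}, graph neural network parametrizations \citep{zhang23}, and the semi-implicit mixtures of \citet{xie24}, who evaluate these models by splitting the inference gap into approximation and amortization parts \citep{cremer18}.
Two questions lie behind this line of work.
Which distributions must a branch length model be able to represent?
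And can one network of moderate size represent them on all plausible topologies?
Since the likelihood comes from a Markov process on a tree, one might hope that the posterior has enough structure for some restricted family to suffice.

Existing theory gives partial answers.
The likelihood of a fixed topology can have several maxima, or a continuum of them \citep{steel94,chor00}, and the posterior over topologies can have separated modes \citep{mossel05}.
For two-state data generated on a tree with short branches, the log-likelihood is concave near the truth given enough sites \citep{clancy25}.
For arbitrary data, optimizing it has no fully polynomial approximation scheme unless $\mathrm{RP}=\mathrm{NP}$ \citep{fg26}.
The closest result to ours is due to \citet{dinh17}.
They show that, under the Kimura two-parameter model, the likelihood of \emph{one} branch can approximate any nonnegative continuous function with a finite limit, after rescaling and translation, when all other branch lengths are held at chosen values.
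Under the Jukes--Cantor model, such one-dimensional likelihoods have at most one stationary point.
These results do not determine which posteriors occur, because in a posterior only the data can be chosen.

In this work, we show that the data alone can produce any distribution.
\begin{itemize}
\item The joint posterior of any number of branch lengths can approximate any density up to scale, with all other branch lengths integrated out and the topology almost certain (Theorem~\ref{thm:branch}). This holds for every reversible model with positive rates, including Jukes--Cantor. The construction embeds general Bayesian sampling problems with polynomial overhead.
\item Under the Jukes--Cantor model, the posterior of the subtree on $n$ given taxa can approximate any joint law of topology and branch lengths that has a density, with no rescaling (Theorem~\ref{thm:tree}).
\item Under a standard cryptographic assumption, no polynomial-size architecture closes the amortization gap of VBPI on all alignments, however it is trained (Theorem~\ref{thm:amort}).
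\end{itemize}
The first and third results start from the semi-implicit viewpoint of \citet{xie24}.
The exact branch length posterior is itself a mixture of product distributions, and we show that its mixing distribution can be programmed by an arbitrary Boolean circuit.

Section~\ref{sec:background} fixes the model and the variational objectives.
Section~\ref{sec:method} gives the constructions and the two universality theorems.
Section~\ref{sec:gaps} derives lower bounds on inference gaps, and Section~\ref{sec:conclusion} discusses the scope of the results.
The longer proofs are in the appendix.

\section{Background}\label{sec:background}
\subsection{Bayesian Phylogenetic Inference}
A tree on $N$ taxa consists of an unrooted binary topology $\tau$ and positive branch lengths $\q=[q_e]_{e\in E(\tau)}$.
Each edge defines a \emph{split} of the taxa, and it is \emph{pendant} if it ends at a leaf.
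An alignment $\Y\in\Omega^{N\times S}$ has $S$ sites and no missing entries.
A \emph{labeling} of a site extends its leaf states to all nodes.
An edge whose ends have different states has a \emph{change}, and the \emph{score} of the site on $\tau$ is the least number of changes in a labeling.

Fix a finite alphabet $\Omega$ containing two letters $\A,\Cc$.
Fix a reversible rate matrix $(\gamma_{ab})$ with positive off-diagonal entries and stationary distribution $\eta$, normalized by $\sum_{a\ne b}\eta_a\gamma_{ab}=1$.
The likelihood $P(\Y|\tau,\q)$ is that of $S$ independent runs of the stationary Markov process on the tree.
The Jukes--Cantor (JC) model has $|\Omega|=4$ and equal rates.
The prior is uniform over topologies, with independent $\mathrm{Exp}(\lambda)$ branch lengths for a fixed $\lambda>0$.
The experiments of \citet{xie24} use JC and $\lambda=10$.
Constants may depend on the model and on $\lambda$.
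We write TV for total variation distance and $\mathrm{Gamma}(k)$ for the gamma law with shape $k$ and rate one.

\subsection{Variational Bayesian Phylogenetic Inference}
VBPI fits $Q(\tau,\q)=Q(\tau)Q(\q|\tau)$ by maximizing
\[
L^K=\E\log\left(\frac1K\sum_{k=1}^K\frac{P(\Y,\tau^k,\q^k)}{Q(\tau^k)Q(\q^k|\tau^k)}\right)\le\log P(\Y),
\]
where the $K$ particles are independent draws from $Q$.
The inference gap $\log P(\Y)-L^1$ equals $D_{\mathrm{KL}}(Q\|P(\cdot|\Y))$.

A semi-implicit model \citep{yin18} has the form $Q(\q|\tau)=\int Q(\q|\tau,\bm z)Q(\bm z|\tau)\dd\bm z$.
As in \citet{xie24}, we take $Q(\q|\tau,\bm z)$ to be a product over edges.
Their multi-sample semi-implicit lower bound $L^{K,J}$ replaces each $Q(\q^k|\tau^k)$ by $\frac1{J+1}\sum_{j=0}^JQ(\q^k|\tau^k,\bm z^{k,j})$, where $\bm z^{k,0}$ generated $\q^k$ and the other $\bm z^{k,j}$ are fresh draws.
Their Theorems 2 and 3 show that this bound and its importance weighted version are at most $L^K$.
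In their implementation, each edge reads only its own independent hidden variable, so $Q(\q|\tau)$ is again a product.

The exact posterior $P(\q|\tau,\Y)$ is also semi-implicit: the branch lengths are independent given the ancestral sequences.

\section{Methodology}\label{sec:method}
We first show that a site can multiply the posterior by a chosen two-term polynomial in the branch lengths.
We then build circuits from these polynomials and deduce universality.
The following strong form of approximation is convenient.

\begin{definition}[Realization]
A \emph{box} is a set of trees whose section at each topology is empty or a product of intervals.
An alignment $\Y$ \emph{realizes} a law $\Pi$ on trees within $\varepsilon\in(0,\frac12)$ if some box $G$ satisfies $\Pi(G)\ge1-\varepsilon$ and $P(\cdot|\Y)\ge(1-\varepsilon)\one_G\Pi$ as measures.
\end{definition}
In this case the posterior is within $2\varepsilon$ of $\Pi$ in TV.
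If also $\Pi\ge(1-\varepsilon)\Pi'$ and $\varepsilon<\frac14$, then $\Y$ realizes $\Pi'$ within $2\varepsilon$.

\subsection{Site Patterns as Binomial Factors}
Consider variables $x_1,\dots,x_D$, each declared \emph{pendant} or \emph{internal}.
They are independent under a reference law $\nu$, defined as follows.
Each variable has a length $\tilde x_i\sim\mathrm{Exp}(1)$.
A pendant variable is $x_i=\tilde x_i$.
An internal variable also has an independent uniform $\omega_i\in\{0,1,2\}$, and $x_i=\tilde x_i\one\{\omega_i=0\}$.
It represents the length of a split that is present in one of three local topologies.

A \emph{binomial} is a polynomial $a\,x^U+b\,x^V$, where $x^U=\prod_{i\in U}x_i$, the sets $U,V$ are disjoint and have at most two elements each, and $a,b$ are positive integers.
Its \emph{shape} is $(a,b,|U|,|V|)$.
We write $\nu_F$ for the probability law proportional to $F\dd\nu$.

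\begin{proposition}\label{prop:binomial}
Let $F$ be a product of $m\ge1$ binomials with $r$ distinct shapes and coefficients at most $a_{\max}$.
There is an alignment with $N\le5(D+r)$ and $S\le\poly(D,m,a_{\max},1/\varepsilon)$ that realizes within $\varepsilon$ a law $\Pi$ of the following form.
Its topologies correspond bijectively to the values of $\omega$.
Each has one \emph{free} edge per variable, which is pendant for a pendant variable.
Together with $\omega$, the scaled free lengths $\tilde x_i=Sq_i$ have law $\nu_F$.
The other splits are common to these topologies, and their scaled lengths are gamma variables, independent of each other and of $(\omega,\tilde x)$.
\end{proposition}

The proof is in Appendix~\ref{app:binomial}.
Constant sites make all branches short, a device from \citet{tuffley97} that is also used by \citet{roch06}.
Sites with a single change then fix every edge that is not free.
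Each binomial takes one further site, whose two terms come from labeling the whole backbone of the tree $\A$ or $\Cc$.
These $m$ sites form a vanishing fraction of the variable sites as $\varepsilon\to0$.

\subsection{Boolean Circuits as Mixing Distributions}
\begin{proposition}\label{prop:circuit}
Let $\mathcal C$ be a Boolean circuit that accepts at least one $w\in\{0,1\}^n$ and computes a vector $k(w)\in\{0,\dots,L\}^d$.
Declare each of $d$ output variables $y_i$ pendant or internal.
There is an alignment that realizes within $\varepsilon$ the uniform mixture, over accepted $w$, of laws $\Pi_w$ with these properties.
\begin{enumerate}
\item[(i)] The topologies correspond bijectively to the values of $\omega$ for the internal outputs. Given the topology, the branch lengths are independent.
\item[(ii)] The outputs are represented by free edges. They are independent, and the $i$-th has law proportional to $y_i^{k_i(w)}\dd\nu$.
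\item[(iii)] For each $j\le n$, a designated pendant edge has $Sq\sim\mathrm{Gamma}(1+Rw_j)$, where $R\ge12n/\varepsilon$ is a fixed integer.
\end{enumerate}
Here $N\le\poly(|\mathcal C|,d,L)$ does not depend on $\varepsilon$, and $S\le\poly(|\mathcal C|,d,L,1/\varepsilon)$.
\end{proposition}

The proof is in Appendix~\ref{app:circuit}.
For a pendant output, the law in (ii) is $\mathrm{Gamma}(k_i(w)+1)$.
The posterior therefore reproduces any mixture of products of such gamma laws whose shapes are drawn by a circuit conditioned on acceptance.

\subsection{Universality of Branch Length Posteriors}
Let $q_i$ denote the length of the pendant edge of taxon $i$.

\begin{theorem}[Branch Length Universality]\label{thm:branch}
For every probability density $g$ on $(0,\infty)^d$ and every $\varepsilon>0$, there are an alignment $\Y$, a topology $\tau^*$ and a constant $c>0$ such that $P(\tau^*|\Y)\ge1-\varepsilon$ and the law of $c\,(q_1,\dots,q_d)$ under $P(\q|\tau^*,\Y)$ is within $\varepsilon$ of $g$ in TV.

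Suppose moreover that $g\propto e^{-U}$ on $[0,1)^d$, where $U(0)=0$ and $|U(x)-U(x')|\le s\|x-x'\|_1$ with $s\ge1$.
Suppose that, for each $b$, a circuit of size at most $s2^b$ evaluates $U$ within $2^{-b}$ on the grid of mesh $2^{-b}$.
Then one can take $N,S\le\poly(s,d,1/\varepsilon)$.
\end{theorem}
\begin{proof}
We use the operator of \citet{szasz50}.
For independent $Z_i\sim\mathrm{Poisson}(hx_i)$, put
\[
g_h(x)=\E\,g(Z/h)=\sum_{k}g(k/h)\prod_{i=1}^d\frac{e^{-hx_i}(hx_i)^{k_i}}{k_i!}.
\]
For the first claim, we may assume that $g$ is continuous with compact support in $(0,\infty)^d$.
As $h\to\infty$, we have $g_h\to g$ pointwise and $\int g_h=h^{-d}\sum_kg(k/h)\to1$.
Hence $g_h\to g$ in $L^1$.
After normalization, $g_h$ is the law of $y/h$, where $k$ is drawn from a finite set with weights $g(k/h)$ and then $y_i\sim\mathrm{Gamma}(k_i+1)$ independently.
Approximate the weights, up to a common factor, by integers $v(k)$.
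Let $\mathcal C$ accept a pair $(k,j)$ when $0\le j<v(k)$, and output $k$.
Proposition~\ref{prop:circuit} with pendant outputs gives a single topology $\tau^*$, and proves the claim with $c=S/h$.

For the second claim, let $h=2^b$ and extend $g$ by zero.
The Lipschitz condition gives $\int g_h\le e^{sd/h}$ and
\[
g_h(x)\ge g(x)\Big(1-sd\,h^{-1/2}-\sum_i\Pr(Z_i\ge h)\Big).
\]
By Chebyshev's inequality, $\Pr(Z_i\ge h)\le h^{-1/3}$ when $x_i\le1-h^{-1/3}$.
Each marginal of $g$ has an $s$-Lipschitz logarithm on $[0,1)$, so it is at most $s/(1-e^{-s})\le s+1$.
Thus $\int(g-g_h)_+=O(sd\,h^{-1/3})$, and $h=O((sd/\varepsilon)^3)$ suffices.
Integers $v(k)$ with $O(sd+b)$ bits and relative error $O(1/h)$ are computed by a circuit of polynomial size.
Apply Proposition~\ref{prop:circuit} with $L=h$.
\end{proof}

For rational rates, the alignment can be computed from the circuit in polynomial time.
An efficient posterior sampler for branch lengths on a fixed, almost certain topology would thus sample every density in the second part of the theorem efficiently.

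\subsection{Universality on Tree Space}
The \emph{induced subtree} on a set of taxa is the smallest subtree containing them, with nodes of degree two suppressed and the corresponding lengths added.

\begin{theorem}[Tree Space Universality]\label{thm:tree}
Assume the JC model.
Let $n\ge3$, and let $\mu$ be any law on trees with $n$ taxa under which the branch lengths have a density given the topology.
For every $\varepsilon>0$, there is an alignment on $N\ge n$ taxa for which the posterior law of the induced subtree on the first $n$ taxa is within $\varepsilon$ of $\mu$ in TV.
\end{theorem}

The proof, in Appendix~\ref{app:tree}, uses a different construction.
The alignment fixes a large tree that contains many candidate trees, and forces the $n$ taxa to attach to the leaves of a common candidate.
Groups of identical sequences along its edges supply the branch lengths.
A path across $m$ identical taxa has about $\sqrt m$ edges of length about $1/S$, so groups of size proportional to $S^2$ give lengths of any desired size.
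This is related to the known inflation of tree lengths by independent exponential priors \citep{rannala12}.

\section{Inference Gaps}\label{sec:gaps}
Let $\mathrm{Aff}(P,Q)=\int\sqrt{\mathrm dP\,\mathrm dQ}$.
This affinity does not decrease under marginalization, and it changes by at most $\sqrt{2\varepsilon}$ when $P$ moves by $\varepsilon$ in TV.
Let $\beta(\tau)$ be the supremum of the affinity between $P(\q|\tau,\Y)$ and a product law.

\begin{lemma}\label{lem:aff}
Every $Q$ satisfies $L^K\le\log P(\Y)+\log K+2\log\mathrm{Aff}(P(\cdot|\Y),Q)$.
Every semi-implicit $Q$ satisfies $L^{K,J}\le\log P(\Y)+\log(K(J+1))+\log\E_{P(\tau|\Y)}\beta(\tau)^2$.
\end{lemma}
\begin{proof}
Let $W_k$ be the importance weights divided by $P(\Y)$.
Jensen's inequality and subadditivity of the square root give $\E\log(\frac1K\sum_kW_k)\le2\log(\sqrt K\,\E\sqrt{W_1})$.
For $L^K$, the last expectation is the affinity.
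For $L^{K,J}$, exchangeability lets us draw $\q$ from the average of the $J+1$ product laws.
This average has affinity at most $\sqrt{J+1}\,\beta(\tau)$ with $P(\q|\tau,\Y)$.
Hence $\E\sqrt{W_1}\le\sqrt{J+1}\sum_\tau\sqrt{Q(\tau)P(\tau|\Y)}\,\beta(\tau)$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}
The term $\log(J+1)$ parallels the logarithmic limit on the gain from mixtures in \citet{jaakkola98}.

\subsection{Approximation Gaps}
\begin{corollary}\label{cor:approx}
There are $c>0$ and alignments with $12$ taxa and $S\to\infty$ on which every semi-implicit model has
\[
\log P(\Y)-L^{K,J}\ge c\log S-\log(K(J+1)),
\]
and every product model has $\log P(\Y)-L^K\ge c\log S-\log K$.
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:binomial} to $F=(x_1+x_2)^R$ with pendant variables, $R$ even and $\varepsilon=1/R$.
The construction has three units of four taxa, and $R\le S\le R^{O(1)}$.
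The density of $\nu_F$ is $p=(x_1+x_2)^Re^{-x_1-x_2}/(R+1)!$.
By the Schur test for the symmetric kernel $\sqrt p$, its affinity with any product law is at most
\[
\sup_{x_1}\int\sqrt p\dd x_2\le\frac{2^{R/2+1}(R/2)!}{\sqrt{(R+1)!}}=O(R^{-1/4}).
\]
So $\E\beta(\tau)^2=O(R^{-1/2})$, and Lemma~\ref{lem:aff} applies.
Product models are the case of a constant $\bm z$ and $J=0$.
\end{proof}
The second bound covers the implementation of \citet{xie24} under both of their objectives and for every $J$.

\subsection{Amortization Gaps}
Given a sequence of alignments, call a sequence of branch length models \emph{efficient} if it can be sampled by randomized Boolean circuits of size $\poly(N)$.
That is, given $\tau$, the circuit outputs a draw from $Q(\q|\tau)$ with each coordinate accurate to $1/S$, except with probability $N^{-\omega(1)}$.
The circuit may depend on $\Y$ arbitrarily, so training is unrestricted, and no density evaluation is required.

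A \emph{one-way permutation} is a sequence of permutations $f$ of $\{0,1\}^n$, computed by circuits of polynomial size, that circuits of polynomial size invert on a uniform input only with probability $n^{-\omega(1)}$.
\citet{pareek21} used this assumption to construct a neural generator with no small encoder.
We apply their idea to a generative model that is fixed in advance.

\begin{theorem}\label{thm:amort}
Assume that one-way permutations exist.
For every $c>0$, there are alignments with $N\to\infty$ and $S\le N^{O(1)}$ such that:
\begin{enumerate}
\item[(a)] Some $Q$, with $Q(\q|\tau)$ a product law for every $\tau$, has $\log P(\Y)-L^1\le N^{-c}$.
\item[(b)] For every efficient branch length model and all large $N$, every topology model and every $K$ give $\log P(\Y)-L^K\ge c\log N-\log K$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal C$ accept every $w\in\{0,1\}^n$ and output $n$ copies of each bit of $f(w)$.
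Apply Proposition~\ref{prop:circuit} with $n^2$ internal outputs, so that $n\le N\le\poly(n)$, and take $\varepsilon=N^{-c-1}$ with $n$ large.
Write $\Pi=2^{-n}\sum_w\Pi_w$, and let $G$ be the box.
Under $\Pi_w$, an output equal to one has $\omega=0$, and an output equal to zero has a uniform $\omega$, independently.
Define $b_j(\tau)=1$ if all copies of bit $j$ have $\omega=0$, and $b_j(\tau)=0$ otherwise.
Then $\Pi_w(b(\tau)\ne f(w))\le n3^{-n}\le\varepsilon$.

For (a), let $Q$ be proportional to $\one_G\sum_w\one\{b(\tau)=f(w)\}\Pi_w$.
Only one $w$ contributes to each topology, so $Q(\q|\tau)$ is a product.
Since $P(\cdot|\Y)\ge(1-3\varepsilon)Q$, the gap is at most $-\log(1-3\varepsilon)\le N^{-c}$.

For (b), let $\mathcal E$ be the set of trees, with topology in the support of $\Pi$, whose designated edges display $w=f^{-1}(b(\tau))$.
This means $Sq\ge2R/3$ when $w_j=1$, and $Sq\le R/3$ when $w_j=0$.
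Property (iii) and Chebyshev's inequality give $\Pi(\mathcal E^c)=O(\varepsilon)$.
Put $s(\tau)=Q(\mathcal E|\tau)$.
Given only $f(w)$, a small circuit can draw $\tau$ from $\Pi_w$ up to negligible error, run the sampler, and compare the designated scaled lengths with $R/2$.
It recovers a uniform $w$ with probability at least $\E_\Pi s(\tau)-n^{-\omega(1)}$.
Hence $\E_\Pi s(\tau)=n^{-\omega(1)}$, and $\Pi(s(\tau)>\varepsilon)\le\varepsilon$ for large $n$.
The event $\mathcal E\cap\{s(\tau)\le\varepsilon\}$ therefore has posterior probability $1-O(\varepsilon)$.
Its probability under $Q$ is at most $\varepsilon$, whatever $Q(\tau)$ is.
The affinity is thus $O(\sqrt\varepsilon)$, and Lemma~\ref{lem:aff} gives (b).
\end{proof}

The joint posterior in this example is easy to sample approximately: draw $w$, and then draw from $\Pi_w$.
The obstruction comes from drawing the topology first and computing the branch lengths from the topology alone.

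\section{Conclusion}\label{sec:conclusion}
This work showed that the standard phylogenetic model places no restriction on the shape of the joint posterior of selected branch lengths.
Under JC, it places none on the posterior of an induced subtree either.
A variational family that is accurate on all alignments must therefore be a universal approximator.
Semi-implicit mixtures have the correct form, but they need dependent mixing variables, and under the assumption of Theorem~\ref{thm:amort} they cannot always be amortized at polynomial size.
That theorem suggests studying families in which one hidden variable generates both the topology and the branch lengths.

\paragraph{Limitations}
Our alignments are constructed, and we do not claim that biological data produce such posteriors.
The results show that guarantees for restricted families need assumptions on the data.
Both universality theorems use auxiliary taxa.
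Theorem~\ref{thm:branch} needs a common rescaling.
Theorem~\ref{thm:tree} does not, but it is proved only for JC and has no polynomial size bound.

\appendix
\section{Theoretical Results}
For $k\ge1$, the $k$-th moment under $\nu$ is $k!$ for a pendant variable and $k!/3$ for an internal one.
Hence, if a polynomial $\Psi$ has nonnegative coefficients and degree less than $k$ in $x_i$, then
\begin{equation}\label{eq:moment}
\frac13\int\Psi\dd\nu\le\int x_i\Psi\dd\nu\le k\int\Psi\dd\nu.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:binomial}}\label{app:binomial}
Write $F=\prod_{s=1}^mf_s$.
Let $\Lambda$ be the least integer exceeding $D,m,a_{\max},1/\varepsilon$ and a sufficiently large constant.
Put $\zeta=\Lambda^{-4}$ and $B=\Lambda^{11}$.
We will have $S\sim\Lambda^{C_0}$.
The symbol $\theta$ denotes any quantity that is $O(\Lambda^C/S)$ with $C$ independent of $C_0$.
We choose the constant $C_0$ so large that every such quantity below is $O(\Lambda^{-5})$.

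\paragraph{Step 1: the alignment.}
A \emph{unit} is a rooted tree $((u,u'),(v,v'))$.
Take one unit per variable and one per shape, $n_0=D+r$ in total.
Identify their roots with the leaves of any unrooted binary tree, called the \emph{backbone}.
For an internal variable, $u$ is a pair of sibling leaves $(u_1,u_2)$.
In all other cases, $u,u',v,v'$ are leaves.
The free edge of a variable is the edge above $u$ in its unit.
For an internal variable, this topology is $\omega_i=0$.
The other two rooted topologies on $\{u_1,u_2,u'\}$ are $\omega_i=1,2$, with their inner edge as the free edge.

All other edges are \emph{pinned}.
Each has a nominal count $B_e$, equal to $B$ with these exceptions.
In every unit, the edge above $(v,v')$ has count $B/\gamma_{\A\Cc}$, and the edge above $(u,u')$ has count $B/\gamma_{\Cc\A}$.
In the unit of shape $(a,b,i,j)$, with $h=1+i+j$, the edges above $u$ and $u'$ have the respective counts
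\[
\frac{aB^{1+i}}{\eta_\A\gamma_{\A\Cc}^{2h}}\qquad\text{and}\qquad\frac{bB^{1+j}}{\eta_\Cc\gamma_{\Cc\A}^{2h}}.
\]

The alignment has \emph{base} sites and \emph{control} sites.
For each letter $c$, there are $\lfloor\eta_c\Lambda^{C_0}\rfloor$ constant base sites with state $c$.
For each pinned split $e$ and ordered pair $c\ne c'$, there are $\lfloor B_e\eta_c\gamma_{cc'}\rfloor$ base sites with $c$ on one fixed side and $c'$ on the other.
Thus $e$ has $n_e=B_e+O(1)$ base sites.
Each factor $f_s=ax^U+bx^V$ has one control site, at which $(u,u',v,v')$ has states
\[
\begin{array}{ll}
(\Cc,\A,\Cc,\A)&\text{in the unit of its shape and the units of }U,\\
(\A,\Cc,\A,\Cc)&\text{in the units of }V,\\
(\A,\A,\Cc,\Cc)&\text{in all other units.}
\end{array}
\]
The leaves $u_1,u_2$ both receive the state of $u$.
The $h=1+|U|+|V|\le5$ units in the first two rows are \emph{active}.

Let $G$ be the box of trees that contain all pinned splits and satisfy $|Sq_e-B_e|\le\zeta B_e$ on pinned edges and $Sq_e\le B$ on free edges.
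Let $\Pi$ be as in the statement, with $Sq_e\sim\mathrm{Gamma}(n_e+1)$ on pinned edges.
Under $\nu_F$, each $\tilde x_i$ is a mixture of gamma laws with shape at most $m+1$.
The inequalities of Chebyshev and Markov give $\Pi(G^c)=O(N/(\zeta^2B)+Dm/B)=O(\Lambda^{-2})$.

\paragraph{Step 2: the likelihood on $G$.}
On $G$, the total length $|\q|=\sum_eq_e$ is $\theta$.
The constant pattern $c$ has probability $\eta_c\exp(\gamma_{cc}|\q|+O(|\q|^2))$.
A base pattern of a pinned split has probability $\eta_c\gamma_{cc'}q_e(1+\theta)$.
Since $\sum_c\eta_c\gamma_{cc}=-1$, the prior times the likelihood of the base sites is a constant multiple of
\begin{equation}\label{eq:base}
(1+\theta)\,e^{-S|\q|}\prod_{e\text{ pinned}}(Sq_e)^{n_e},
\end{equation}
with the same constant for every $\omega$.

At a control site, let $M(c)$ be the probability of the leaf states of a unit, given state $c$ at its root.
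In an inactive unit, root states $\A$ and $\Cc$ each allow exactly one labeling with one change, and all other labelings have at least two changes.
So $M(\A)$ and $M(\Cc)$ both equal $(1+O(\zeta))B/S$, and $M(c)=\theta/S$ for other $c$.

In an active unit, every labeling has a change inside $(u,u')$ and a change inside $(v,v')$.
Listing the labelings with exactly two changes gives, for the states $(\Cc,\A,\Cc,\A)$,
\[
M(\A)=(1+\theta)\gamma_{\A\Cc}^2q_uq_v+\theta/S^2,\qquad
M(\Cc)=(1+\theta)\gamma_{\Cc\A}^2q_{u'}q_{v'}+\theta/S^2,
\]
and $M(c)=\theta/S^2$ otherwise.
The additive errors are nonnegative.
For $(\A,\Cc,\A,\Cc)$, exchange $q_uq_v$ and $q_{u'}q_{v'}$.
In the unit of variable $i$, these formulas hold with $q_u=x_i/S$.
Indeed, when $\omega_i\ne0$, the corresponding root state needs at least three changes.

Now sum over the states of the backbone.
By the choice of counts, the leading terms for the constant states $\A$ and $\Cc$ are $(B/S)^{n_0+h}(1+O(\Lambda\zeta))$ times $ax^U$ and $bx^V$, respectively.
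The additive errors, and the other constant states, contribute $(B/S)^{n_0+h}\theta$.
The backbone is nonconstant with probability $\theta$.
Since $h\le5$, the product of $\max_cM(c)$ over all units is at most $\Lambda^{O(1)}(B/S)^{n_0+h}$, so this case also contributes $(B/S)^{n_0+h}\theta$.
The probability $P_s$ of the control site therefore satisfies
\begin{equation}\label{eq:control}
(1-O(\Lambda^{-3}))f_s(x)\le(S/B)^{n_0+h}P_s\le(1+O(\Lambda^{-3}))\big(f_s(x)+\Lambda^{-4}\big).
\end{equation}

\paragraph{Step 3: the posterior mass outside $G$.}
Let $S'=S-m$.
For each pattern $\chi$, let $n_\chi$ be its number of base sites and $P_\chi$ its probability on an arbitrary tree.
The likelihood of the base sites is $\hat Le^{-\Delta}$, where $\hat L=\prod_\chi(n_\chi/S')^{n_\chi}$ and $\Delta=\sum_\chi n_\chi\log(n_\chi/(S'P_\chi))$.
The Hellinger and chi-square bounds on KL divergence give
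\[
\sum_\chi\Big(\sqrt{n_\chi}-\sqrt{S'P_\chi}\Big)^2\le\Delta\le\sum_\chi\frac{(n_\chi-S'P_\chi)^2}{S'P_\chi}.
\]

Suppose $\Delta\le c_0\zeta^2B=c_0\Lambda^3$, with $c_0$ a small constant.
The left inequality shows that the nonconstant patterns have total probability $\theta$.
By reversibility, the probability that two leaves differ is an increasing function of their distance, with derivative one at zero.
Every edge lies on a path between leaves, so $|\q|=\theta$.
A pattern with states $c,c'$ on the two sides of a split $e$ then has $S'P_\chi=\eta_c\gamma_{cc'}Sq_e+O(1)$, where $q_e=0$ if the split is absent.
For a pinned split, the left inequality yields
\[
|Sq_e-B_e|=O\big(\sqrt{\Delta B_e}+\Delta+1\big)\le\zeta B_e,
\]
so the split is present.
For a free edge it yields $Sq_e=O(\Delta+1)\le B$.
The tree is therefore in $G$.
Consequently, the full likelihood outside $G$ is at most $\hat Le^{-c_0\Lambda^3}$.

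Next consider trees in $G$ with $Sq_e\in[B_e,B_e+1]$ on pinned edges and $Sq_e\in[1,2]$ on free edges.
The right inequality gives $\Delta=O(N)$ there.
These trees have prior mass at least $S^{-O(N)}$, and on them each control site has probability at least $S^{-O(N)}$.
Hence $P(\Y)\ge\hat L\exp(-O(\Lambda^2\log\Lambda))$, and $P(G^c|\Y)\le\Lambda^{-2}$.

\paragraph{Step 4: normalization.}
By \eqref{eq:moment}, $\int\Psi\dd\nu\le9\int f_s\Psi\dd\nu$ for every polynomial $\Psi$ with nonnegative coefficients.
Applying this one factor at a time gives
\[
\int\prod_s(f_s+\Lambda^{-4})\dd\nu\le(1+9\Lambda^{-4})^m\int F\dd\nu.
\]
By \eqref{eq:base} and \eqref{eq:control}, there is thus a constant $c_1$ with $P(\cdot|\Y)\ge c_1\one_G\Pi$ and $P(G|\Y)\le c_1(1+O(\Lambda^{-2}))$.
Step 3 now gives $c_1\ge1-O(\Lambda^{-2})\ge1-\varepsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:circuit}}\label{app:circuit}
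It suffices to obtain error $O(\varepsilon)$ for small $\varepsilon$.

\paragraph{Step 1: from circuits to independent sets.}
Assume that gates have at most two inputs, and add a gate computing $\one\{k_i(w)=k\}$ for each $i\le d$ and $0\le k\le L$.
We use the consistency graph $(\mathcal V,\mathcal E)$ of \citet{fglss96}.
For each input or gate, it has one vertex per locally consistent assignment to that node and its predecessors.
At the acceptance gate, only accepting assignments are kept.
Two vertices are adjacent if they assign different values to some node.

The vertices of one node form a clique.
Since some input is accepted, the maximum independent sets meet every such clique, and they correspond bijectively to the accepted inputs.
Let $\alpha$ be their size.
Give the label $(i,k)$ to those vertices of the gate $\one\{k_i(w)=k\}$ that assign it the value one.
For each $i$, the set corresponding to $w$ contains exactly one vertex with a label $(i,\cdot)$, and that label is $(i,k_i(w))$.

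\paragraph{Step 2: the binomials.}
Each vertex $v$ has four pendant variables $x_v,x_v',\bar x_v,\bar x_v'$.
Put $\xi_v=x_v/R$ and $\bar\xi_v=\bar x_v/R$.
Let $\rho_{ij}\in\{j,\frac13\}$ be the ratio of the $j$-th to the $(j-1)$-th moment of $y_i$ under $\nu$.
Define $F=\Phi\prod_v(x_vx_v'+\bar x_v\bar x_v')^R$, where
\[
\Phi=\prod_{v\in\mathcal V}(1+\xi_v)^T\prod_{uv\in\mathcal E}(\bar\xi_u+\xi_u\bar\xi_v)^T\prod_{v\text{ labeled }(i,k)}\ \prod_{j=1}^k\Big(\bar\xi_v+\frac{\xi_vy_i}{\rho_{ij}}\Big)
\]
and each edge is oriented arbitrarily.
The power $R$ makes each vertex store one bit.
The three products in $\Phi$ reward large sets, exclude adjacent pairs, and write the outputs.

Let $m_1$ be the number of factors in the last product, and $m_2=T(|\mathcal V|+|\mathcal E|)+m_1$ the number in $\Phi$.
Choose the least $T$ with $2^{|\mathcal V|-T}(1+3m_1)^{m_1}\le\varepsilon$.
Put $R=\lceil12|\mathcal V|m_2^3/\varepsilon\rceil$ and $\delta=m_2/R\le\frac18$.
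After clearing denominators, $F$ is a product of polynomially many binomials with polynomially bounded coefficients.
It has at most $L+4$ shapes, and their number does not depend on $\varepsilon$.

\paragraph{Step 3: the mass of $F$.}
For $a,b\le m_2$, the binomial theorem gives
\[
\int\xi^a\bar\xi^b(xx'+\bar x\bar x')^R\dd\nu=\frac{R!}{R^{a+b}}\sum_{k=0}^Rg_k,\qquad g_k=(k+a)!\,(R-k+b)!.
\]
The sequence $g_k$ is log-convex, so $g_k\le\max(g_2,g_{R-2})$ for $2\le k\le R-2$.
Also $g_1/g_0=O(m_2/R)$ and $g_2/g_0=O(m_2^2/R^2)$, and likewise at the other end.
The sum is therefore $(1+O(m_2^2/R))(g_0+g_R)$, and the integral is at most
\[
(1+O(m_2^2/R))\,R!^2\,(\delta^a+\delta^b).
\]
For $z\subseteq\mathcal V$, set $(\xi_v,\bar\xi_v)=(1,\delta)$ if $v\in z$, and $(\xi_v,\bar\xi_v)=(\delta,1)$ otherwise.
Let $W(z)$ be the integral of $\Phi$ over the outputs at these values.
Since $\Phi$ has nonnegative coefficients,
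\[
\int F\dd\nu\le(1+O(\varepsilon))\,R!^{2|\mathcal V|}\sum_zW(z).
\]

If $z$ is a maximum independent set, then setting $\delta=0$ gives the value $2^{T\alpha}$, because the $\rho_{ij}$ cancel the moments of the outputs.
By \eqref{eq:moment}, restoring $\delta$ in one factor multiplies the integral by at most $1+3m_2\delta$.
Hence $W(z)\le(1+O(\varepsilon))2^{T\alpha}$.

Suppose $z$ is any other set, and that it spans $r$ edges.
Then $|z|\le\alpha+r$, and $|z|\le\alpha-1$ if $r=0$.
In both cases $2^{|z|}(2\delta)^r\le2^{\alpha-1}$.
Each output factor is at most $1+3y_i$, so \eqref{eq:moment} gives
\[
W(z)\le(1+\delta)^{m_2}\,2^{T(\alpha-1)}(1+3m_1)^{m_1}.
\]
By the choice of $T$, these sets contribute $O(\varepsilon)2^{T\alpha}$ in total.
If $n_{\mathrm{acc}}$ inputs are accepted, we conclude that
\begin{equation}\label{eq:mass}
\int F\dd\nu\le(1+O(\varepsilon))\,n_{\mathrm{acc}}\,R!^{2|\mathcal V|}\,2^{T\alpha}.
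\end{equation}

\paragraph{Step 4: the mixture.}
Let $z$ correspond to an accepted $w$.
Obtain $F_w$ from $F$ by setting $\bar x_v=0$ for $v\in z$ and $x_v=0$ for $v\notin z$.
Different inputs retain disjoint sets of monomials, so $\sum_wF_w\le F$.
Each $F_w$ is a product of functions of single variables.
Since $\int\xi^a(xx')^R\dd\nu\ge R!^2$, we have $\int F_w\dd\nu\ge R!^{2|\mathcal V|}2^{T\alpha}$.
With \eqref{eq:mass}, this gives
\[
\nu_F\ge(1-O(\varepsilon))\frac1{n_{\mathrm{acc}}}\sum_w\nu_{F_w}.
\]
Apply Proposition~\ref{prop:binomial}, and let $\Pi_w$ be $\Pi$ with $\nu_{F_w}$ in place of $\nu_F$.
Properties (i) and (ii) follow from the form of $F_w$.
For (iii), use the edge of $x_v'$, where $v$ is the vertex of input $j$ with value one. \qed

\subsection{Proof of Theorem~\ref{thm:tree}}\label{app:tree}
\paragraph{Step 1: reduction to a finite mixture.}
The Rayleigh density $\frac x2e^{-x^2/4}$ has mean $\sqrt\pi$.
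Let $X_r$ be the sum of $r$ independent variables with this density, divided by $r\sqrt\pi$.
For a tree $(\sigma,\bm\ell)$ on $n$ taxa, let $\mathcal K_r(\sigma,\bm\ell)$ be the law obtained by multiplying each length by an independent copy of $X_r$.
In logarithmic coordinates, this is convolution with an approximate identity.
Hence $\int\mathcal K_r\dd\mu\to\mu$ in TV as $r\to\infty$.
For fixed $r$, the law $\mathcal K_r(\sigma,\bm\ell)$ is TV-continuous in $\bm\ell$, so the integral is a TV limit of finite mixtures with rational weights.
Allowing repetitions, we may assume
\[
\mu=\frac1M\sum_{j=1}^M\mathcal K_r(\sigma_j,\bm\ell_j),\qquad M\ge2.
\]
We fix this mixture and let $S\to\infty$.
Constants below do not depend on $S$ or on the topology $\tau$.

\paragraph{Step 2: the alignment.}
Take a copy of each $\sigma_j$ and subdivide each of its edges by $r$ vertices, called \emph{beads}.
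Join one vertex of degree three in each copy to a common new vertex, obtaining a tree $\mathcal G_0$.
Leaf $i$ of copy $j$ is the \emph{port} $(j,i)$.
For each map $\phi:\{1,\dots,M\}\to\{1,\dots,n\}$, add a vertex $\phi$, called a \emph{rover}, adjacent to the $M$ ports $(j,\phi(j))$.
Call the resulting graph $\mathcal G$.

We encode $\mathcal G$ in the manner of \citet{day86}.
Let $\bm e_v$ be the unit vectors in $\{0,1\}^{V(\mathcal G)}$.
The set $\mathcal W$ of \emph{types} consists of $\bm e_v$ for each vertex $v$ and $\bm e_u+\bm e_v$ for each edge $uv$.
Joining types at Hamming distance one gives the subdivision of $\mathcal G$.
Each type $w$ has $m_w=1$ taxon, except that the type of a bead on edge $e$ of copy $j$ has
\[
m_w=\Big\lfloor\big(S\ell_{j,e}/(r\sqrt\pi)\big)^2\Big\rfloor
\]
taxa.
Thus $N=\Theta(S^2)$.
For $i\le n$, taxon $i$ is the taxon of type $\bm e_\phi$ with $\phi\equiv i$.

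Write $\A$ for $0$ and $\Cc$ for $1$.
The \emph{block} has one site for each coordinate, and a second copy of each rover coordinate.
The \emph{marker} site has state $\Cc$ exactly at the types that involve a rover, and $\A$ elsewhere.
Put
\[
s_0=|\mathcal W|-1+n^M,\qquad H_2=7s_0+1,\qquad H_1=7(s_0+1)+nH_2+1.
\]
The alignment consists of $H_1$ copies of the block, $H_2$ copies of the marker, and constant sites.
The number $m_0$ of variable sites does not depend on $S$.

\paragraph{Step 3: the most parsimonious topologies.}
First use only one site per coordinate.
Contracting the unchanged edges of a labeling leaves at least $|\mathcal W|$ vertices, so the score is at least $|\mathcal W|-1$.
In the case of equality, every node is labeled by a type, the nodes of each type form a connected \emph{class}, and adjacent classes differ in one coordinate.
The classes then form a spanning tree of the subdivision of $\mathcal G$.

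In this case the optimal labeling is unique.
Otherwise, since sites are optimized separately, two optimal labelings $a,a'$ differ in just one coordinate $v$.
After possibly exchanging them, some node has $a=\bm e_u$ and $a'=\bm e_u+\bm e_v$.
A connected component $\mathcal D$ of the nodes with this pair of labels contains no leaves, so it has at least three outside neighbors.
Let $y$ be one of them.
If $a(y)_v=1$, then $a(y)=\bm e_u+\bm e_v$.
If $a'(y)_v=0$, then $a'(y)=\bm e_u$.
In the remaining case, $a(y)$ is a unit vector within distance one of $\bm e_u$, which would put $y$ in $\mathcal D$.
So two neighbors share a label under $a$ or under $a'$, while $\mathcal D$ has a different label and separates them.
This contradicts connectedness of the classes.

Each of the $n^M$ repeated coordinates adds at least one change, so the block has score at least $s_0$.
Equality requires that each rover coordinate $\phi$ change once.
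The star formed by the types involving $\phi$ is then attached at exactly one port, and the spanning tree contains all these stars and the whole subdivision of $\mathcal G_0$.
By uniqueness, topologies with block score $s_0$ correspond bijectively to the following choices: a port for each rover, and, for each type, a binary tree whose leaves are its taxa and its incident spanning tree edges.

The ports that are used include all $n$ ports of some copy.
Otherwise, choosing an unused port $(j,\phi(j))$ in every copy would define a rover with no attachment.
For each used port, consider the edges that meet its class or the classes of its attached stars.
These edge sets are disjoint subtrees, and each contains leaves of both marker states.
So the marker has score at least $n$.
Equality holds exactly when only the ports of one copy $j$ are used and, at each of them, a single edge separates the taxa of the attached stars from all other taxa.
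The optimal marker labeling is then unique.
We call such a topology \emph{optimal of kind $j$}.

In kind $j$, rover $\phi$ attaches at $(j,\phi(j))$, and each used port receives $n^{M-1}\ge2$ rovers.
The separation condition concerns only the trees chosen for the used ports.
It follows that:
\begin{itemize}
\item Every kind has the same number of optimal topologies. This number is at least $\Xi=\prod_w(2m_w-3)!!$, where $(-1)!!=1$.
\item In a uniform optimal topology of a given kind, the trees chosen for the beads are uniform binary trees on $m_w+2$ leaves, independent of each other and of the other choices.
\item The multiset of the numbers $k_e$ of changes per edge, in the optimal labeling of the alignment, is the same for all optimal topologies. Its sum is $s^*=H_1s_0+H_2n$.
\end{itemize}

\paragraph{Step 4: three estimates.}
Because $N$ grows faster than $S$, concentration on the optimal topologies needs estimates that are uniform in $N$.

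\emph{(a) For large $S$ and every $s\ge1$, at most $S^{7s}\Xi$ topologies have block score $s$.}
Cut the $c\le\min(s,2N)$ changed edges of an optimal labeling, and give each cut a numbered pair of new leaves.
The resulting forest determines the topology.
Each of its trees contains taxa of at most one type, and we assign it to that type, or arbitrarily if it has no taxa.
There are at most $s|\mathcal W|^{2s}(s+2)^{|\mathcal W|}$ choices for $c$, the types of the new leaves, and the number of trees of each type.
There are at most $(2l-3)!!$ binary forests with a given number of trees on $l$ labeled leaves.
Indeed, rooting the trees canonically and joining them in a canonical order along a path is an injection into rooted binary trees.
A type with $c_w$ new leaves thus has at most $(2m_w-3)!!\,(10N)^{c_w}$ forests.
Since $\sum_wc_w\le2s$, the total is at most $N^{3s}\Xi\le S^{7s}\Xi$ for large $S$.

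For the next two estimates, let $t=t(q)\in(0,1)$ be the ratio of an off-diagonal to a diagonal JC transition probability.
Then $t=q/3+O(q^2)$, and the diagonal probability is $(1+3t)^{-1}$.
A pattern $\chi$ has probability $\frac14Z_\chi\prod_e(1+3t_e)^{-1}$, where $Z_\chi$ is the sum over labelings of the product of $t_e$ over changed edges.
Write $Z_0$ for a constant pattern, and $Z_\chi(u)$ for the value when every $t_e=u$.

\emph{(b) We have $Z_0\le\prod_e\psi(t_e)$, where $1\le\psi(t)\le\min\{1+Ct^3,(1+3t)^{2/3}\}$.}
Let $\bm T$ be the $4\times4$ matrix with unit diagonal and other entries $t$, and let $\psi(t)$ be its norm from $\ell^{3/2}$ to $\ell^3$.
Compute $Z_0$ by pruning towards a leaf.
The product bound follows from $\|fg\|_{3/2}\le\|f\|_3\|g\|_3$ at each internal node.
Since $\|\bm T\|_{1\to\infty}=1$ and $\|\bm T\|_{2\to2}=1+3t$, Riesz--Thorin interpolation gives $\psi\le(1+3t)^{2/3}$.
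For the other bound, it suffices to consider $f=(1,f_1,f_2,f_3)$ with $0\le f_i\le1$.
Put $b=\sum_if_i^{3/2}$.
Young's inequality gives
\[
\|\bm Tf\|_3^3\le1+\sum_if_i^3+Ct\sum_if_i+Ct^3\le1+b^2+2b+C't^3=\|f\|_{3/2}^3+C't^3.
\]

\emph{(c) If $\chi$ has score $s\ge1$ and $u\le1/48$, then $Z_\chi(u)\le(Cu)^sZ_0(u)$.}
Identify $\Omega$ with $\mathbb Z_4$ and fix an optimal labeling $a$.
Every labeling is $a+b$, where $b$ vanishes at the leaves.
Write $b=b'+b''$, where $b'$ is the restriction of $b$ to those components of its support that meet a changed edge of $a$.
The number of changes of $a+b$ is that of $a+b'$ plus that of $b''$.
The sum over $b''$ is at most $Z_0(u)$.
If the support of $b'$ has $z$ nodes, it has at least $z$ boundary edges, so $a+b'$ has at least $\max(s,z-s)$ changes.
This support is found by at most $2s+3z$ membership queries, starting at the ends of the changed edges.
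So there are at most $2^{2s+3z}3^z$ choices of $b'$.
Finally, $\sum_z4^s24^zu^{\max(s,z-s)}\le(Cu)^s$.

\paragraph{Step 5: the posterior.}
Let $\mathrm d\varpi$ denote the prior of one branch, and put $\kappa=\int(1+3t)^{-S}\dd\varpi\asymp1/S$.
The posterior probability of $\tau$ is proportional to
\[
W(\tau)=\kappa^{-(2N-3)}\int Z_0^{S-m_0}\prod_{\chi\text{ variable}}Z_\chi\ \prod_e(1+3t_e)^{-S}\dd\varpi(q_e),
\]
where the middle product runs over the $m_0$ variable sites.
By (b), $(1+3t)^{-S}\psi(t)^S\le e^{-cS\min(q,1)}$.
Thus lengths above $q_*=(\log S)^2/S$ contribute $S^{-\omega(1)}$ to the integrals
\[
I_k=\kappa^{-1}\int t^k(1+3t)^{-S}\psi(t)^S\dd\varpi.
\]
Below $q_*$ we have $\psi^S\le1+CSt^3$.
Hence $I_0\le1+C/S^2$, and $I_k\le(C/S)^k$ for $1\le k\le m_0$.
Also $Z_0(S^{-2/3})=O(1)$ by (b).
Expanding the variable sites into labelings and using (b), (c) and $N=O(S^2)$, we obtain
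\begin{equation}\label{eq:upper}
W(\tau)\le C\prod_{\chi\text{ variable}}Z_\chi(C/S)\le C'(C'/S)^{\mathrm{score}(\tau)},
\end{equation}
where $\mathrm{score}(\tau)$ is the score of the whole alignment.

Now let $\tau$ be optimal.
For a variable site of score $s$, the nonoptimal labelings contribute at most
\[
(CS^{-1/3})^{s+1}Z_\chi(S^{-2/3})=O(S^{-s-1/3})
\]
to $Z_\chi(C/S)$.
So we change $W(\tau)$ by $o(S^{-s^*})$ if we keep only the optimal labelings of the variable sites and restrict every length to $[0,q_*]$.
What remains is $w_S\,\E_{\Pi_\tau}Z_0^{S-m_0}$, where $\Pi_\tau$ is the product law with factors proportional to $t^{k_e}(1+3t)^{-S}\dd\varpi$ on $[0,q_*]$.
By Step 3, the constant $w_S\asymp S^{-s^*}$ does not depend on $\tau$.

We claim that $Z_0^{S-m_0}$ is nearly constant under $\Pi_\tau$.
In the pruning recursion for the constant pattern, let $r_e$ be the ratio of the entry of any other state to that of the observed state, at the lower end of $e$.
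Passing through $e$ multiplies the observed entry by $1+3t_er_e$ and turns the ratio into $(t_e+(1+2t_e)r_e)/(1+3t_er_e)$.
We have $r_e=0$ above a leaf.
Otherwise, induction gives $r_e=t_{e'}t_{e''}+O(q_*^3)$, where $e',e''$ are the edges below $e$.
Since $Z_0=\prod_e(1+3t_er_e)$ and $SNq_*^4\to0$,
\[
(S-m_0)\log Z_0=X+o(1),\qquad X=3S\sum_{v\text{ internal}}\ \prod_{e\ni v}t_e.
\]
All but $O(1)$ edges have $k_e=0$ and $\E t_e\sim1/(3S)$, so $\E X=N/(9S^2)+o(1)$.
Changing one length changes $X$ by $O(Sq_*^3)$, and $N(Sq_*^3)^2\to0$.
The bounded differences inequality for exponential moments now gives $e^{X-\E X}\to1$ in $L^2(\Pi_\tau)$, uniformly in $\tau$.
This proves the claim.

In particular, the optimal topologies have total weight at least $c\,\Xi S^{-s^*}$.
By (a) and \eqref{eq:upper}, the relative weight of all other topologies is at most
\[
O(S^{7s_0-H_2})+C\sum_{s>s_0}S^{7s}(C'/S)^{H_1s}S^{s^*}=O(1/S).
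\]
The first term covers block score $s_0$ with marker score above $n$.
The posterior is therefore within $o(1)$ in TV of the law that draws a uniform optimal topology $\tau$ and then draws $\q\sim\Pi_\tau$.

\paragraph{Step 6: the induced subtree.}
Under this law the kind $j$ is uniform, and the induced topology on the first $n$ taxa is $\sigma_j$.
Each induced edge consists of paths across its $r$ beads and $O(1)$ further edges.

Consider a bead with $m$ taxa, and let $D$ be the number of nodes on the path between its two attachments.
We need a local form of the Rayleigh limit for distances in uniform trees \citep{aldous91}.
The subtrees hanging from this path form an ordered forest.
Rooted binary trees have an exponential generating function satisfying $b=x+b^2/2$.
Lagrange inversion therefore gives
\[
\Pr(D=k)=\frac{k\,(2m-k-1)!}{(m-k)!\,2^{m-k}\,(2m-1)!!}=\frac k{2m-1}\prod_{i=1}^{k-1}\frac{2m-2i}{2m-i-1}.
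\]
Thus $\sqrt m\Pr(D=k)=\frac x2e^{-x^2/4}+o(1)$, uniformly for $x=k/\sqrt m$ in compact subsets of $(0,\infty)$.
In particular, the paths across beads have $O(S)$ edges in probability.

The $D-1$ inner edges of such a path have $k_e=0$.
Their scaled lengths $x=Sq_e$ have density proportional to $\exp(-x+O((x+x^2)/S))$ on $[0,(\log S)^2]$.
Its squared Hellinger distance from $\mathrm{Exp}(1)$ is $O(S^{-2})$.
Squared Hellinger distance is subadditive over products, so we may replace all these scaled lengths by independent $\mathrm{Exp}(1)$ variables at TV cost $o(1)$.
The sum of $D-1$ such variables, divided by $\sqrt m$, has density
\[
\sqrt m\sum_{k\ge2}\Pr(D=k)\Pr\big(\mathrm{Poisson}(x\sqrt m)=k-2\big),\qquad x>0.
\]
By the local limit and Poisson concentration, its lower limit is at least $\frac x2e^{-x^2/4}$.
This function integrates to one, so the convergence holds in TV.

For a bead on edge $e$ of copy $j$, we have $\sqrt m/S\to\ell_{j,e}/(r\sqrt\pi)$.
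The total length across its $r$ beads therefore converges in TV to $\ell_{j,e}X_r$, independently for different $e$.
The remaining $O(1)$ edges add an independent vector that tends to zero in probability.
Since translation is continuous in $L^1$, this does not affect the TV limit.
Given kind $j$, the induced subtree thus converges in TV to $\mathcal K_r(\sigma_j,\bm\ell_j)$.
Averaging over $j$ gives $\mu$. \qed

\end{document}
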